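# How Slow a Convergence Can a Hierarchical Panel Detect? Sharp Rates with Factors of Unknown Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely a slow speed of productivity convergence can be learned from $L$ industries, $N$ countries and $T$ periods. Growth depends on lagged log productivity, on at most $g\ge1$ global factors, and on at most $q$ factors specific to each industry. The factors have arbitrary paths and strengths, and the speed is $O(1/T)$. Suppose that the errors are sub-Gaussian and independent across units with a common long-run variance, that the specific loadings are comparable across fixed groups of countries, and that $\log(2L)\le cN$. Then the smallest speed that can be distinguished from zero is of exact order
$$T^{-1}N^{-1/4}L^{-1/(4q+4)}+T^{-1-s/2}.$$
Here $s\in(0,2]$ is the order of summability of the error autocovariances, and the second term is absent for white noise. Thus $L$ industries are worth $L^{1/(q+1)}$ industries without specific factors, and the number of global factors does not enter the rate. We also obtain the minimax estimation rate at every speed in this range. The estimator that attains it recovers the full value of all $L$ industries when the specific factors are visible at low frequencies. The same rates hold with heterogeneous long-run variances if $L\le N^{q+1}$ and $T$ is large enough. Finally, every divergent panel with Gaussian white-noise errors has exactly the distribution of a convergent panel with one more global factor.

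## 1 Introduction

Since Baumol (1986) and Barro and Sala-i-Martin (1992), catching up has been measured by the coefficient $\beta$ in a regression of growth on the earlier level of income or productivity. Rodrik (2013) took this regression to manufacturing industries. Feng, Gao and Peng (2021) added a hierarchy of latent shocks, some global and some confined to one industry. They derive a $\sqrt{LNT}$ rate for the slopes when the factors are strong and the errors are independent of the regressors. In their data, $\beta$ is about $-0.9\%$ with controls and $+0.25\%$ without.

Three difficulties separate such a theory from the convergence coefficient itself.

The first is that the regressor is the cumulated outcome. It is a function of past errors, and those errors may be serially correlated. The second is that convergence is slow. A speed of one or two percent per year over fifty years gives $|\beta|T\le1$, so the autoregressive root is local to unity. The third is that the specific factors must be found separately in each industry. It is hard to rule out that some of them are too weak to be found, and their effects need not average out across industries.

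This paper asks what any procedure can learn about $\beta$ when all three difficulties are present. Write $1+\beta=e^{-\kappa}$ with $|\kappa|=O(1/T)$, and put
$$\theta=\frac{\beta^2}{1+\beta},\qquad \delta=N^{-1/2}L^{-1/(2q+2)}+T^{-s}. \tag{1.1}$$
We assume independent sub-Gaussian error series and a scale-free balance condition on the specific loadings. There are four findings.

1. **The sign of $\beta$ is not identified.** In Gaussian panels, one additional global factor turns divergence into convergence at the same speed (Proposition 2.1). The parameter $\theta\approx\kappa^2$ is unaffected by this change.

2. **The minimax rate for $T^2\theta$ is $\delta$.** With a common long-run variance, the upper bound needs no restriction on the relative sizes of $L$, $N$ and $T$ (Theorem 2.1). The lower bound holds when $\log(2L)\le cN$ (Theorem 2.2). The detection boundary for the speed is therefore $\sqrt\delta/T$.

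3. **The loss from pooling comes from weak specific factors.** If all but $k$ of them are visible at low frequencies in a fixed fraction of industries, the same estimator attains (1.1) with $k$ in place of $q$ (Theorem 2.3).

4. **The long-run variances may be heterogeneous.** They may differ across all countries and industries if $L\le N^{q+1}$ and $T$ is large enough (Theorem 2.4). For $s\ge1$, this includes the relative sample sizes assumed by Feng, Gao and Peng (2021).

The closest optimality results concern two-dimensional panels. Moon, Perron and Phillips (2007) show that the Gaussian power envelope for a unit root lies at distance $N^{-1/2}T^{-1}$ without incidental trends. With incidental linear trends it lies at $N^{-1/4}T^{-1}$. Wichert et al. (2019) obtain the former rate in the factor models of Bai and Ng (2004) and Moon and Perron (2004), with strong stochastic factors and no incidental trends. A linear trend is one factor with a known path. Our case $L=1$ shows that $N^{-1/4}T^{-1}$ remains attainable under white noise with any fixed number of unknown paths of unknown strength. To our knowledge, this is new, as is the dependence of the boundary on $L$, $q$ and $s$.

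Moon and Weidner (2017) and Norkutė and Westerlund (2021) study particular estimators of dynamic panels with interactive effects. Bai and Mones (2025) prove identification for generic factors whose number is known. Pesaran and Smith (2026) discuss latent trends in the convergence debate. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors, but require strictly exogenous regressors. Feng, Gao, Liu and Peng (2024) develop the hierarchical regression further under strong factors. These papers do not give minimax rates near unity.

Several of our tools have precedents.

- Vanishing minors have been used in factor analysis since at least Anderson and Rubin (1956).
- Lindsay (1989) estimates the common variance of a normal mixture by a root of a determinant.
- Müller and Watson (2008) reduce a time series to finitely many low-frequency averages.
- Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999). In finite mixtures they give exponents that depend on the number of components (Heinrich and Kahn, 2018; Wu and Yang, 2020).
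- The term $T^{-s}$ quantifies the kind of near observational equivalence discussed by Faust (1996).

Section 2 presents the model, the estimator and the theorems. Section 3 relates the rates to the manufacturing data, and Section 4 concludes. The proofs are in the Appendix.

We write $\|A\|$ and $\|A\|_2$ for the Frobenius and spectral norms, $A\preceq B$ if $B-A$ is positive semidefinite, and $[L]=\{1,\dots,L\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\mathbb I(\cdot)$ is the indicator function. Eigenvalues are listed in decreasing order. Positive constants $c,C$ may change from line to line, and depend only on the numbers $g,q,K,\bar c$ introduced below. A subscript, as in $C_\alpha$, records any further dependence.

## 2 The Methodology

Section 2.1 sets out the model. Section 2.2 constructs the estimator, and Section 2.3 shows that its rate cannot be improved. Sections 2.4 and 2.5 treat visible factors and heterogeneity.

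### 2.1 The Setup

We observe log productivity $z_{ijt}$ for industries $i\in[L]$, countries $j\in[N]$ and $t=0,\dots,T$. Growth follows
$$z_{ijt}-z_{ij,t-1}=\beta z_{ij,t-1}+\gamma_{ij}^{G\top}f_t^G+\gamma_{ij}^{S\top}f_{it}^S+\varepsilon_{ijt},\qquad t\in[T], \tag{2.1}$$
where $f_t^G\in\mathbb R^g$ and $f_{it}^S\in\mathbb R^q$. The fixed integers $g\ge1$ and $q\ge0$ are known upper bounds, since any factor may be zero. Put
$$\rho=1+\beta=e^{-\kappa},\qquad \theta=\rho+\rho^{-1}-2=4\sinh^2(\kappa/2),\qquad p=q+1.$$
This $\theta$ is the one in (1.1). The next result explains why we estimate it rather than $\beta$.

**Proposition 2.1.** *Let $\rho\in(0,1)$. Consider (2.1) with the divergent coefficient $\rho^{-1}-1$ and non-random factors. Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of the initial values and loadings. Then the data have the same distribution as under a model (2.1) with*

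- *the convergent coefficient $\rho-1$,*
- *the same number of specific factors and one more global factor, and*
- *i.i.d. $N(0,\rho^2\sigma^2)$ errors independent of the initial values and loadings.*

The proposition is related to the time-reversal objection to convergence regressions in Quah (1993). Reciprocal roots also arise in the panel moment conditions studied by Gørgens, Han and Xue (2019). There is no conflict with Bai and Mones (2025), because the added factor has a particular path and the number of factors changes.

Choose disjoint sets of countries $J_0,\dots,J_p$, each of size $n=\lfloor N/(p+1)\rfloor$. We call industry $i$ restricted to $J_a$ the *cell* $(i,a)$. Let $\mathcal E_{ij}=(\varepsilon_{ij1},\dots,\varepsilon_{ijT})^\top$, and fix $\bar c>0$, $K\ge4$ and $s\in(0,2]\cup\{\infty\}$.

**Assumption 1.**

1. *The speed satisfies $|\kappa|\le\bar c/T$.*
2. *The factors and the loadings $\gamma_{ij}^S$ are non-random. The vectors $(z_{ij0},\gamma_{ij}^G,\mathcal E_{ij})$ are independent over $(i,j)$.*
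3. *$E\exp(b^\top\mathcal E_{ij})\le\exp(K\|b\|^2)$ for all $b\in\mathbb R^T$. Moreover, $E[\varepsilon_{ijt}\varepsilon_{ijt'}]=\psi_{ij}(t-t')$ for an even function $\psi_{ij}$ with*
$$\sum_{h\in\mathbb Z}(1+|h|^s)|\psi_{ij}(h)|\le K,\qquad \sigma_{ij}^2:=\sum_{h\in\mathbb Z}\psi_{ij}(h)\ge1/K.$$
*The case $s=\infty$ means that $\psi_{ij}(h)=0$ for $h\ne0$, and then $T^{-s}=0$.*
4. *The matrices $\Phi_{ia}=n^{-1}\sum_{j\in J_a}\gamma_{ij}^S\gamma_{ij}^{S\top}$ satisfy $\Phi_{ia}\preceq K\Phi_{ia'}$ for all $i,a,a'$.*

**Assumption 2.** *The average $\bar\sigma_{ia}^2=n^{-1}\sum_{j\in J_a}\sigma_{ij}^2$ equals the same unknown number $\sigma^2$ in every cell.*

Assumption 1.1 says that the half-life is at least a fixed fraction of the sample span. The factors may trend, break or vanish, and they need not be orthogonal across layers or industries. Random factors that are independent of the other variables are covered by conditioning. The initial value and global loadings of a unit may depend on its errors in any way.

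Assumption 1.3 allows unknown short-run dynamics, such as the moving average created by measurement error in $z_{ijt}$. Assumption 1.4 says that no cell carries a specific factor on its own. It is invariant to rescaling, so it places no bound on factor strength. Assumption 2 is removed in Section 2.5.

Model (2.1) has no other regressors. Our lower bound remains valid with exogenous controls, since their coefficients may be zero. Our upper bounds cover controls only when they can be absorbed into the factors and errors without violating the assumptions.

### 2.2 On the Estimation of the Speed

We filter each series so that its idiosyncratic part has a covariance matrix close to a multiple of the identity. That multiple depends on $\theta$. We then estimate it from a polynomial whose expectation is free of the usual principal-components bias.

For $p\times p$ matrices, the *mixed discriminant* $\mathcal D(B_1,\dots,B_p)$ is $1/p!$ times the coefficient of $x_1\cdots x_p$ in $\det(x_1B_1+\dots+x_pB_p)$. Set
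$$m=2(g+1)+p,\qquad H=\lfloor T/M\rfloor,\qquad \bar u=2\bar c^2/M^2,$$
where $M\ge m$ is a large constant. The procedure involves scales $\hat v_{ia}$, which all equal one until Section 2.5.

**Step 1.** For $\nu\in\{1,2\}$ and $l\in[m]$, let
$$\phi_t^{\nu l}=\sqrt{8/3}\,\sin^2(\nu\pi t/H)\,\mathbb I\big((l-1)H<t<lH\big),\qquad A_\nu=\tfrac43H^2\sin^2(\nu\pi/H).$$
For $u\in[0,\bar u]$, let $X_{ij}^\nu(u)\in\mathbb R^m$ have $l$-th entry
$$H^{1/2}\sum_t\phi_t^{\nu l}\big\{z_{ij,t+1}-(2+uH^{-2})z_{ijt}+z_{ij,t-1}\big\}. \tag{2.2}$$

**Step 2.** For an $m\times p$ matrix $V$ with orthonormal columns, define
$$\hat C_{ia}=\frac1n\sum_{j\in J_a}V^\top X_{ij}^\nu(u)X_{ij}^\nu(u)^\top V,\qquad
w_i=\frac1{\det\{I+\sqrt n\,(\hat C_{i0}-\lambda_{\min}(\hat C_{i0})I)\}},$$
and
$$\hat P(x)=\frac1L\sum_{i=1}^Lw_i\,\mathcal D\big(\hat C_{i1}-x\hat v_{i1}I,\dots,\hat C_{ip}-x\hat v_{ip}I\big). \tag{2.3}$$
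This polynomial has degree exactly $p$. Let
$$\hat S_\nu(u,V)=\min\{\operatorname{Re}x+p|\operatorname{Im}x|:\ x\in\mathbb C,\ \hat P(x)=0\}.$$

**Step 3.** Let
$$\hat S_\nu(u)=\max_W\ \min_{V:\ \operatorname{col}(V)\subset W}\hat S_\nu(u,V),$$
where $W$ ranges over the subspaces of $\mathbb R^m$ of dimension $m-g-1$.

**Step 4.** Let $\Psi(u)$ be the point of $[0,\bar u]$ nearest to
$$2u+\frac{A_1\hat S_2(u)-A_2\hat S_1(u)}{\hat S_2(u)-\hat S_1(u)}, \tag{2.4}$$
with $\Psi(u)=0$ if the denominator vanishes. Starting from zero, apply $\Psi$ a total of $\lceil\log_2(NL)\rceil$ times. Call the result $\hat u$, and set $\hat\theta=\hat u/H^2$.

The $p$ arguments in (2.3) come from independent cells, so expectations pass through $\mathcal D$. A component of rank at most $q$ has mixed discriminant zero, whatever its size. The weights prevent industries with strong factors from dominating the variance. Complex roots are admitted because weak factors produce a nearly multiple root, which noise can move off the real line. Step 3 removes the global factors and the initial values.

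**Theorem 2.1.** *There are constants $M$ and $T_0$, depending only on $(g,q,K,\bar c)$, with the following property. For every $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all $L\ge1$, $N\ge q+2$ and $T\ge T_0$,*
$$\Pr\big(T^2|\hat\theta-\theta|\le C_\alpha\delta\big)\ge1-\alpha$$
*in every model satisfying Assumptions 1 and 2.*

The estimator does not use $s$, $\sigma^2$, the factor strengths or the exact numbers of factors. The interval $\hat\theta\pm C_\alpha\delta/T^2$ has coverage at least $1-\alpha$ over the whole class.

### 2.3 On the Optimality of the Rate

Let $\mathcal P(\beta)$ be the set of distributions of the data under (2.1) and Assumptions 1 and 2, with coefficient $\beta$.

**Theorem 2.2.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Let $T\ge T_0$ and $\log(2L)\le c_\alpha N$. Let $\beta,\tilde\beta\le0$ satisfy Assumption 1.1, and suppose that $T^2|\theta-\tilde\theta|\le c_\alpha\delta$. Then every test $\varphi$ satisfies*
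$$\sup_{P\in\mathcal P(\beta)}E_P\varphi+\sup_{P\in\mathcal P(\tilde\beta)}E_P(1-\varphi)\ge1-\alpha.$$

The proof uses only Gaussian errors, zero initial values, one global factor, and loadings drawn independently of the errors. The part of the bound that involves $N$ and $L$ uses white noise. So the bound does not rely on the more permissive features of Assumption 1.

**Corollary 2.1.** *Let Assumptions 1 and 2 hold, with $T\ge T_0$ and $\log(2L)\le c_\alpha N$. Define*
$$\kappa^*=\frac{\sqrt\delta}{T},\qquad \mathcal R(\kappa)=\frac{\delta}{T(T|\kappa|+\sqrt\delta)}.$$

1. *There is a test of $\beta=0$ with size at most $\alpha$ and power at least $1-\alpha$ whenever $|\kappa|\ge C_\alpha\kappa^*$. If $0<\kappa\le c_\alpha\kappa^*$, every test of size $\alpha$ has worst-case power at most $2\alpha$.*
2. *The estimator $\hat\kappa=2\operatorname{arsinh}(\hat\theta^{1/2}/2)$ satisfies $|\hat\kappa-|\kappa||\le C_\alpha\mathcal R(\kappa)$ with probability at least $1-\alpha$. Two speeds $\kappa,\tilde\kappa\in[0,\bar c/T]$ with $|\kappa-\tilde\kappa|\le c_\alpha\mathcal R(\kappa)$ are indistinguishable in the sense of Theorem 2.2.*

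The boundary $\kappa^*$ has the order displayed in the abstract. Under white noise it equals $T^{-1}(NL^{1/(q+1)})^{-1/4}$. Halving it requires twice as many years, 16 times as many countries, or $16^{q+1}$ times as many industries.

### 2.4 On the Factor Structure

The least favourable specific factors in Theorem 2.2 are too weak to be detected within one industry. We now show that the estimator benefits from factors that are not of this kind.

Let $\Lambda_i^\nu(u)$ be the $m\times q$ matrix obtained by applying the filter (2.2) to the $q$ series $\sum_{t'=1}^t\rho^{t-t'}f_{it'}^S$. Fix $k\in\{0,\dots,q\}$.

**Assumption 3.** *For every $(\nu,u,V)$, the $(q-k)$-th largest eigenvalue of $V^\top\Lambda_i^\nu(u)\Phi_{i0}\Lambda_i^\nu(u)^\top V$ is at least $n^{-1/2}$ for at least $L/K$ industries. These industries may depend on $(\nu,u,V)$. For $k=q$, the assumption imposes nothing.*

**Theorem 2.3.** *Under Assumptions 1–3, Theorem 2.1 holds for the same estimator with $\delta$ replaced by $N^{-1/2}L^{-1/(2k+2)}+T^{-s}$.*

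The value of $k$ need not be known. For $k=0$, the rate is the optimal one for a panel of $NL$ units with no specific factors.

As an example, suppose that $\Phi_{i0}\succeq I/K$ and that $q-k$ specific factors in each industry are drawn as independent standard normal white noise. The calculation in Lemma A.3 shows that the corresponding columns of $V^\top\Lambda_i^\nu(u)$ are independent normal vectors with covariance at least $I$. For large $N$, each industry therefore meets the eigenvalue bound with probability at least $3/4$. These events form a semialgebraic family, so a uniform law of large numbers applies. Hence Assumption 3 holds with probability tending to one as $L,N\to\infty$.

### 2.5 On the Heterogeneous Case

We now drop Assumption 2, so that every unit has its own long-run variance. Let
$$m_1=\lceil(NL^{1/p})^{1/2}\rceil,\qquad H_1=\lfloor T/m_1\rfloor.$$
Compute (2.2) with $(\nu,u)=(1,0)$ and with $(m_1,H_1)$ in place of $(m,H)$. In each cell, form the $m_1\times m_1$ sample second-moment matrix of these vectors. Discard its $g+p$ largest and $g+p$ smallest eigenvalues, average the rest, and divide by $\frac43H_1^2\sin^2(\pi/H_1)$. Let $\hat v_{ia}$ be the point of $[1/(4K),4K]$ nearest to the result.

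**Theorem 2.4.** *Let Assumption 1 hold with $s\in(0,2]$. Suppose that $N$ exceeds a constant and that*
$$L\le N^{q+1},\qquad T\ge K^{-1}\big(NL^{1/(q+1)}\big)^{(1+1/s)/2}. \tag{2.5}$$
*Then the conclusion of Theorem 2.1 holds for the estimator that uses these scales.*

Enlarging the class preserves the lower bound, so the rate is again sharp. Feng, Gao and Peng (2021) assume $L=o(N)$ and $NL=O(T)$ when all industries have $N$ countries. For $s\ge1$, these conditions imply (2.5) with a suitable $K$.

If each industry has its own coefficient $\beta_i$, the theorems apply to each industry with $L=1$. The other industries cannot improve the worst-case rate, since all their loadings may be zero.

## 3 Implications for the Empirical Study

The data of Feng, Gao and Peng (2021) have $L=23$, about $T=55$, and 69 countries per industry on average. In the regression with controls they select between 1 and 10 specific factors per industry, with an average of 4. The table evaluates the leading term of the detection boundary at these sample sizes.

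| $q$ | Effective number of industries, $L^{1/(q+1)}$ | $T^{-1}(NL^{1/(q+1)})^{-1/4}$, per year |
|---|---|---|
| 0 | 23.0 | 0.29% |
| 1 | 4.8 | 0.43% |
| 4 | 1.9 | 0.54% |
| 10 | 1.3 | 0.59% |

These figures omit constants and are not critical values. They indicate that the worst-case resolution of such a panel is of the same order as the reported coefficients. Proposition 2.1 adds that a positive coefficient can be read as divergence only under further restrictions, such as exact knowledge of the number of global factors.

## 4 Conclusion

Under Assumptions 1 and 2, and for $\log(2L)\le cN$, we have found the minimax rate for the speed of convergence in a hierarchical panel. Each source of difficulty has its own effect. One unrestricted global factor leaves only the squared speed identified over the class, and further global factors do not change the rate. Specific factors of unknown strength reduce $L$ to $L^{1/(q+1)}$. Unknown serial correlation sets a floor that no amount of cross-sectional data can remove.

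The results concern speeds of order at most $1/T$ and errors that are independent across units. They are statements about rates. We have not optimised the constants or the computation in Step 3, and upper bounds with general persistent controls remain open.

## Appendix

### A.1 Notations and Outline of the Derivation

Put $\tau=n^{-1/2}$, $\eta_k=N^{-1/2}L^{-1/(2k+2)}$ and $u_0=H^2\theta$. We take $M$ large enough that $\bar u\le1$. Given $M$, we take $T_0$ large enough that $H\ge5$ and $\rho\in[1/2,2]$. Then $\kappa^2\le\theta\le2\kappa^2$ and $u_0\in[0,\bar u]$.

Let $e_{ijt}=\sum_{t'=1}^t\rho^{t-t'}\varepsilon_{ijt'}$, and let $\xi_{ij}^\nu(u)$ be the filter (2.2) applied to $e_{ijt}$. Solving (2.1) forward shows that
$$X_{ij}^\nu(u)-\big\{\Lambda_i^\nu(u)\gamma_{ij}^S+\xi_{ij}^\nu(u)\big\}\in G^\nu(u)\quad\text{for all }i,j. \tag{A.1}$$
Here $G^\nu(u)$ is spanned by the filtered versions of $\rho^t$ and of the cumulated global factors. Its dimension is at most $g+1$.

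Call the scales *admissible with bias $\chi\le C$* if each $\hat v_{ia}$ is a function of the data in its cell, takes values in $[1/(4K),4K]$, and has a mean $v_{ia}$ satisfying
$$E|\hat v_{ia}-v_{ia}|^r\le C_r\tau^r\ \text{ for all }r\ge1,\qquad |\bar\sigma_{ia}^2/\rho-\varsigma v_{ia}|\le\chi \tag{A.2}$$
for a common $\varsigma\in[1/(2K),2K]$. Under Assumption 2, the choice $\hat v_{ia}=1$ is admissible with $\varsigma=\sigma^2/\rho$ and $\chi=0$. Define
$$S_\nu(u)=\varsigma(A_\nu+2u-u_0).$$

Lemmas A.1 and A.2 record known facts. Lemma A.3 computes the covariance of the filtered errors. Lemma A.4, the main step, shows that $\hat S_\nu$ estimates $S_\nu$. Lemma A.5 handles the estimated scales, and Lemma A.6 is used in the lower bound.

### A.2 Preliminary Lemmas

**Lemma A.1.** *The map $\mathcal D$ is symmetric and multilinear. It satisfies*
$$\mathcal D(B,\dots,B)=\det B,\qquad |\mathcal D(B_1,\dots,B_p)|\le C\prod_a\|B_a\|_2,$$
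$$\mathcal D(WB_1W^\top,\dots,WB_pW^\top)=(\det W)^2\,\mathcal D(B_1,\dots,B_p).$$
*On positive semidefinite matrices, it is nonnegative and nondecreasing in each argument. It vanishes if their ranges lie in a common proper subspace.*

**Lemma A.2.** *Let $Y_1,\dots,Y_L$ be independent random vectors of a fixed dimension. Let $f(y,\vartheta)$ be a fixed real semialgebraic function that is continuous in $\vartheta$. Suppose that $Ef(Y_i,\vartheta)=0$ and $|f(Y_i,\vartheta)|\le F_i$ for all $\vartheta$ in a set $\Theta$. Then*
$$E\sup_{\vartheta\in\Theta}\Big|\sum_if(Y_i,\vartheta)\Big|\le C_f\Big(\sum_iEF_i^2\Big)^{1/2}.$$

**Lemma A.3.** *Let Assumption 1 hold. Take any integers $m\ge1$ and $H\ge5$ with $mH\le T$, and let $u_0=H^2\theta$. For each unit vector $x\in\mathbb R^m$,*
$$x^\top\xi_{ij}^\nu(u)=\{b+(u_0-u)d\}^\top\mathcal E_{ij},$$
*where $b$ and $d$ do not depend on $u$, $\|b\|\le C$ and $\|d\|\le Cm$. Moreover,*
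$$\big\|\operatorname{Var}\xi_{ij}^\nu(u)-\sigma_{ij}^2\rho^{-1}(A_\nu+2u-u_0)I\big\|_2\le C\{H^{-s}+m^2(u-u_0)^2\}.$$
*The constants do not depend on $m$ or $H$.*

**Lemma A.4.** *Let Assumptions 1 and 3 hold, and let the scales be admissible with bias $\chi$. With probability at least $1-\alpha$, simultaneously for $\nu\in\{1,2\}$ and $u\in[0,\bar u]$,*
$$|\hat S_\nu(u)-S_\nu(u)|\le C^*(u-u_0)^2+C_\alpha(\eta_k+H^{-s}+\chi).$$
*The constant $C^*$ depends on neither $\alpha$ nor $M$.*

**Lemma A.5.** *Under the conditions of Theorem 2.4, the scales of Section 2.5 are admissible with $\varsigma=1$ and $\chi=C\eta_q$.*

**Lemma A.6.** *Let $\mu$ and $\tilde\mu$ be distributions on symmetric $T\times T$ matrices $B$ with $\|B\|\le\epsilon\le1/(20\sqrt N)$. Suppose that they give the same expectation to every polynomial in $B$ of degree at most $q$. Let $P$ and $\tilde P$ be the corresponding mixtures of $N(0,I+B)^{\otimes N}$. Then*
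$$\int\Big(\frac{d\tilde P}{dP}-1\Big)^2dP\le C(N\epsilon^2)^{q+1}.$$

### A.3 Proofs

**Proof of Lemma A.1.** These facts are classical; see Bapat (1989). Symmetry, multilinearity and the displayed formulas follow from the definition. The definition also gives
$$\mathcal D(b_1b_1^\top,\dots,b_pb_p^\top)=\det(b_1,\dots,b_p)^2/p!.$$
Writing each positive semidefinite argument as a sum of rank-one matrices proves the rest. ∎

**Proof of Lemma A.2.** The subgraphs of the functions $f(\cdot,\vartheta)$ form a semialgebraic family. Such a family has finite Vapnik–Chervonenkis dimension (van den Dries, 1998, Chapter 5). The claim is then the maximal inequality for sums of independent processes of bounded pseudodimension (Pollard, 1990, Sections 4 and 7). Continuity makes the supremum measurable. ∎

**Proof of Lemma A.3.** Drop the indices $i,j,\nu$, and put $\phi_t=\sum_lx_l\phi_t^l$. Let $\nabla$ denote the first difference. Summing trigonometric functions over a full block gives, for $H\ge5$,
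$$\sum_t\phi_t^2=H,\qquad\sum_t(\nabla\phi_t)^2=A_\nu/H.$$
Each $\phi^l$ is the restriction to $\mathbb Z$ of a function whose derivative has Lipschitz constant $C/H^2$. Hence $\sum_t(\nabla^2\phi_t)^2\le C/H^3$.

For $t\ge1$, we have
$$e_{t+1}-(2+\theta)e_t+e_{t-1}=\varepsilon_{t+1}-\varepsilon_t/\rho.$$
This gives the stated representation with
$$b_t=H^{1/2}(\phi_{t-1}-\phi_t/\rho),\qquad d_t=H^{-3/2}\sum_{t'\ge t}\rho^{t'-t}\phi_{t'},\qquad t\in[T].$$
Extend both sequences by zero. Since $|1-1/\rho|\le C/H$ and $\rho^{t'-t}\le e^{\bar c}$, we obtain $\|b\|\le C$, $\|\nabla b\|\le C/H$ and $\|d\|\le Cm$.

Expanding the square gives
$$\|b\|^2=\frac H\rho\Big\{\sum_t(\nabla\phi_t)^2+\theta\sum_t\phi_t^2\Big\}=\frac{A_\nu+u_0}\rho.$$
The sum $\sum_{t=1}^{t'}\rho^{t'-t}(\phi_{t-1}-\phi_t/\rho)$ telescopes to $-\phi_{t'}/\rho$, so $b^\top d=-1/\rho$. Therefore
$$\|b+(u_0-u)d\|^2=\rho^{-1}(A_\nu+2u-u_0)+(u-u_0)^2\|d\|^2.$$
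This proves the lemma for white noise.

For $s\le2$, let $b^{(h)}$ be $b$ shifted by $h$ periods. Then
$$\|b^{(h)}-b\|\le C(1\wedge|h|/H)\le C(|h|/H)^{s/2}.$$
It follows that
$$\big|\operatorname{Var}(b^\top\mathcal E)-\sigma^2\|b\|^2\big|=\tfrac12\Big|\sum_h\psi(h)\|b^{(h)}-b\|^2\Big|\le CH^{-s}$$
and
$$\big|\operatorname{Cov}(b^\top\mathcal E,d^\top\mathcal E)-\sigma^2b^\top d\big|=\Big|\sum_h\psi(h)(b^{(h)}-b)^\top d\Big|\le CmH^{-s/2}.$$
Also, $\operatorname{Var}(d^\top\mathcal E)\le Cm^2$. The inequality $m|u-u_0|H^{-s/2}\le m^2(u-u_0)^2+H^{-s}$ completes the proof. ∎

**Proof of Lemma A.4.** It suffices to treat one value of $\nu$, which we suppress. No time index appears in this proof, and $t$ denotes a complex number.

In parts (1)–(4), we replace $X_{ij}(u)$ by $\Lambda_i(u)\gamma_{ij}^S+\xi_{ij}(u)$ in the definition of $\hat C_{ia}$, and leave the scales unchanged. Part (5) returns to the actual data.

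*(1) Decomposition.* Let $\hat\Sigma_{ia}=n^{-1}\sum_{j\in J_a}\xi_{ij}\xi_{ij}^\top$ and $\Sigma_{ia}=E\hat\Sigma_{ia}$. By Lemma A.3 and (A.2),
$$\|\Sigma_{ia}-S(u)v_{ia}I\|_2\le\Delta v_{ia},\qquad \Delta=C\{(u-u_0)^2+H^{-s}+\chi\},$$
where $C$ does not depend on $M$. Set $x_*=S(u)-\Delta$, which is bounded, and $r_0=32K^2\Delta$. Define
$$\Omega_{ia}=V^\top\Lambda_i\Phi_{ia}\Lambda_i^\top V,\qquad B_{ia}=V^\top\Sigma_{ia}V-x_*v_{ia}I.$$
Then
$$\hat C_{ia}-x_*\hat v_{ia}I=\Omega_{ia}+B_{ia}+\Xi_{ia},\qquad 0\preceq B_{ia}\preceq r_0\hat v_{ia}I,\qquad E\Xi_{ia}=0. \tag{A.3}$$

To describe $\Xi_{ia}$, write $\gamma_{ij}^S=\Phi_{ia}^{1/2}\tilde\gamma_{ij}$ for $j\in J_a$, with $n^{-1}\sum_{j\in J_a}\|\tilde\gamma_{ij}\|^2\le q$. Put
$$F=V^\top\Lambda_i\Phi_{ia}^{1/2},\qquad Y=n^{-1}\sum_{j\in J_a}\xi_{ij}\tilde\gamma_{ij}^\top.$$
Then $FF^\top=\Omega_{ia}$, and
$$\Xi_{ia}=FY^\top V+V^\top YF^\top+V^\top(\hat\Sigma_{ia}-\Sigma_{ia})V-x_*(\hat v_{ia}-v_{ia})I.$$
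Let
$$\zeta_{ia}=1+\sup_u\big\{\|Y\|^2/\tau^2+\|\hat\Sigma_{ia}-\Sigma_{ia}\|/\tau\big\}+|\hat v_{ia}-v_{ia}|/\tau.$$
The vector $\xi_{ij}(u)$ is affine in $u$ with sub-Gaussian coefficients. By (A.2) and the Marcinkiewicz–Zygmund inequality, each moment of $\zeta_{ia}$ is bounded uniformly. For every $\epsilon\in(0,1]$, Young's inequality gives
$$\pm\Xi_{ia}\preceq\epsilon\,\Omega_{ia}+C\epsilon^{-1}\zeta_{ia}\tau I. \tag{A.4}$$
Put $U_i=C\zeta_{i0}^p\prod_{a=1}^p\zeta_{ia}\ge1$, with $C$ large. Each moment of $U_i$ is also bounded uniformly.

Define
$$Q_i(t)=\tau^{-p}w_i\,\mathcal D\big(\Omega_{ia}+B_{ia}+t\hat v_{ia}I:\ a\in[p]\big).$$
Define $\hat Q_i(t)$ in the same way, with $\Xi_{ia}$ added to the $a$-th argument. Let $Q$ and $\hat Q$ be the averages over $i$, so that
$$\hat Q(t)=\tau^{-p}\hat P(x_*-t).$$
By Lemma A.1, $Q$ has nonnegative coefficients. Independence of the cells and multilinearity give $E\{\hat Q_i(t)-Q_i(t)\}=0$.

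*(2) Bounds for one industry.* Let $t\ne0$ and $|t|\ge r_0$. Put $R=|t|/\tau$ and $R_+=R\vee1$.

Let $\omega_1\ge\dots\ge\omega_p=0$ be the eigenvalues of $\Omega_{i0}$, and let $\hat\omega_l\ge0$ be those of $\hat C_{i0}-\lambda_{\min}(\hat C_{i0})I$. Apply Weyl's inequality to (A.3), using (A.4) with $\epsilon=1/2$. This yields
$$\omega_l/2-C\zeta_{i0}R_+\tau\le\hat\omega_l\le2\omega_l+C\zeta_{i0}R_+\tau. \tag{A.5}$$
Define
$$\pi_i=\tau^{-p}w_i\det(\Omega_{i0}+|t|I)=\prod_{l=1}^p\frac{\omega_l+|t|}{\hat\omega_l+\tau},\qquad
\pi_i^+=\prod_{l=1}^p\frac{\omega_l+R_+\tau}{\hat\omega_l+\tau}.$$
By (A.5), each factor of $\pi_i^+$ is at most $C\zeta_{i0}R_+$. Each factor of $\pi_i$ is at least $c(R\wedge1)/\zeta_{i0}$, and is at least $c/\zeta_{i0}$ if $\omega_l\ge\tau$. Hence
$$\pi_i^+\le R_+^pU_i,\qquad \pi_i\ge(R\wedge1)^p/U_i. \tag{A.6}$$
For the industries specified in Assumption 3, the second exponent improves from $p$ to $k+1$. When $k=q$, these are all the industries.

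Assumption 1.4 gives $\Omega_{ia}+B_{ia}+|t|\hat v_{ia}I\succeq(4K)^{-1}(\Omega_{i0}+|t|I)$. Therefore
$$Q_i(|t|)\ge c\pi_i. \tag{A.7}$$
Next, multiply every argument of $\mathcal D$ on both sides by $(\Omega_{i0}+R_+\tau I)^{-1/2}$. The transformed arguments of $Q_i(t)$ have norm at most $C$. By (A.4) with $\epsilon=R_+^{-1/2}$, the transformed $\Xi_{ia}$ has norm at most $C\zeta_{ia}R_+^{-1/2}$. Each term in the multilinear expansion of $\hat Q_i-Q_i$ contains at least one $\Xi_{ia}$. Thus
$$|\hat Q_i(t)-Q_i(t)|\le\pi_i^+U_iR_+^{-1/2}\le R_+^pU_i^2. \tag{A.8}$$

*(3) Uniform relative error.* The real and imaginary parts of $\{\hat Q_i(t)-Q_i(t)\}/R_+^p$ are fixed semialgebraic functions of $(u,V,x_*,t,\tau)$ and of a vector of fixed dimension attached to industry $i$. That vector lists $\hat v_{ia}$, $v_{ia}$, and the coefficients of the sample and population second-moment matrices, which are quadratic in $u$.

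By (A.8), Lemma A.2 and Markov's inequality, there is a constant $Z=Z_\alpha\ge1$ such that, with probability at least $1-\alpha/2$,
$$\sup_{u,\,V,\,|t|\ge r_0}\frac{|\hat Q(t)-Q(t)|}{R_+^p}\le\frac Z{\sqrt L},\qquad\frac1L\sum_iU_i^{4p+2}\le Z. \tag{A.9}$$
We work on this event, and write $\operatorname{err}(t)=|\hat Q(t)-Q(t)|/Q(|t|)$.

For any set $\mathcal I$ of at least $L/K$ industries, the Cauchy–Schwarz inequality gives $L^{-1}\sum_{i\in\mathcal I}U_i^{-1}\ge1/(K^2Z)$. With (A.6), its improvement, and (A.7), this shows that $Q(|t|)\ge c(R\wedge1)^{k+1}/Z$. Hence
$$\operatorname{err}(t)\le\frac{CZ^2R_+^p}{\sqrt L\,(R\wedge1)^{k+1}}. \tag{A.10}$$

For large $R$ we need a second bound. If $R\ge1$, then $\pi_i^+=\pi_i$ and $L^{-1}\sum_i\pi_i\ge1/Z$. Separating the industries with $U_i>R^{1/4}$ and using (A.6), we find
$$\sum_i\pi_iU_i\le R^{1/4}\sum_i\pi_i+\sum_iU_i^{4p+2}.$$
Equations (A.7)–(A.9) then give
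$$\operatorname{err}(t)\le CZ^2R^{-1/4}\qquad(R\ge1). \tag{A.11}$$

By (A.11), $\operatorname{err}(t)\le1/10$ whenever $R\ge R_\alpha$, for a constant $R_\alpha\ge1$. If $L$ exceeds a constant $L_\alpha$, then (A.10) gives the same bound for $C_\alpha L^{-1/(2k+2)}\le R\le R_\alpha$. If $L\le L_\alpha$, we enlarge $C_\alpha$ so that $C_\alpha L^{-1/(2k+2)}\ge R_\alpha$. In either case,
$$|\hat Q(t)-Q(t)|\le Q(|t|)/10\quad\text{whenever}\quad|t|\ge r:=r_0\vee C_\alpha\eta_k. \tag{A.12}$$

*(4) Location of the roots.* If $\operatorname{Re}t>p|\operatorname{Im}t|$, then $|\arg t|<1/p$. Since $Q$ has degree $p$ and nonnegative coefficients,
$$\operatorname{Re}Q(t)\ge\cos(1)\,Q(|t|)>Q(|t|)/2.$$
By (A.12), $\hat Q$ has no root in this sector with $|t|\ge r$. Every root therefore satisfies $\operatorname{Re}t-p|\operatorname{Im}t|\le r$, and so
$$\hat S(u,V)\ge x_*-r.$$

For the opposite bound, expand $Q_i(t)$ multilinearly in the pieces $\Omega_{ia}$ and $B_{ia}+t\hat v_{ia}I$. The term containing only the $\Omega_{ia}$ vanishes. Indeed, their ranges lie in the column space of $V^\top\Lambda_i$, whose dimension is at most $q<p$. By (A.3),
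$$B_{ia}+2r\hat v_{ia}I\succeq\tfrac32(B_{ia}+r\hat v_{ia}I).$$
Every remaining term contains at least one such piece, so $Q(2r)\ge\frac32Q(r)$.

Let $t_1,\dots,t_p$ be the roots of $\hat Q$. By (A.12),
$$\prod_{l=1}^p\Big|1+\frac r{r-t_l}\Big|=\frac{\hat Q(2r)}{\hat Q(r)}\ge\frac32\cdot\frac9{11}>e^{1/6}.$$
Some root must satisfy $|r-t_l|<6pr$, and hence $|t_l|\le7pr$. This gives $\hat S(u,V)\le x_*+14p^2r$. Combining the two bounds,
$$|\hat S(u,V)-S(u)|\le\Delta+14p^2r\qquad\text{for all }u,V. \tag{A.13}$$

*(5) Global factors.* By (A.1), the statistic just studied equals the actual one whenever $\operatorname{col}(V)\subset G(u)^\perp$. Choosing $W\subset G(u)^\perp$ in Step 3 gives
$$\hat S(u)\ge S(u)-\Delta-14p^2r.$$
Every admissible $W$ meets $G(u)^\perp$ in dimension at least $m-2(g+1)=p$. Choosing $V$ in this intersection gives the matching upper bound.

Finally, $r\le32K^2\Delta+C_\alpha\eta_k$. Thus the coefficient of $(u-u_0)^2$ in the bound depends on neither $\alpha$ nor $M$. ∎

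**Proof of Lemma A.5.** Write $\eta=\eta_q$, so that $m_1=\lceil1/\eta\rceil$. For large $N$, condition (2.5) gives
$$H_1\ge5,\qquad H_1^{-s}\le C\eta,\qquad 4(g+p)\le m_1\le Cn,\qquad n^{-1}\le C\eta.$$
Fix a cell. Let $\hat\Sigma$ be the sample second-moment matrix of its filtered errors, and put $A=\frac43H_1^2\sin^2(\pi/H_1)$ and $v^*=\bar\sigma_{ia}^2/\rho$.

Since $\theta H_1^2\le C/m_1^2$, Lemma A.3 shows that the filtered errors are uniformly sub-Gaussian and that
$$\|E\hat\Sigma-Av^*I\|_2\le C\eta.$$
They are independent and $m_1\le Cn$. The standard net argument therefore bounds each moment of $\|\hat\Sigma\|_2$ by a constant (Vershynin, 2018, Section 4.4).

The matrix of filtered data differs from the matrix of filtered errors by rank at most $g+p$. By interlacing of singular values, the $l$-th eigenvalue computed from the data lies between $\lambda_{l+g+p}(\hat\Sigma)$ and $\lambda_{l-g-p}(\hat\Sigma)$. Hence the scale $\tilde v$ before truncation satisfies
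$$|A\tilde v-m_1^{-1}\operatorname{tr}\hat\Sigma|\le C\|\hat\Sigma\|_2/m_1.$$
The quantity $m_1^{-1}\operatorname{tr}\hat\Sigma$ is an average of $n$ independent variables with bounded moments. Since $\eta\le\tau$, it follows that
$$|E\tilde v-v^*|\le C\eta,\qquad E|\tilde v-v^*|^r\le C_r\tau^r.$$
Finally, $v^*\in[1/(2K),2K]$. Truncation therefore does not increase the distance to $v^*$, and it changes $\tilde v$ by at most $4K(\tilde v-v^*)^2$. This change has mean at most $C/n\le C\eta$. ∎

**Proof of Theorems 2.1, 2.3 and 2.4.** Theorem 2.1 is the case $k=q$ of Theorem 2.3, where $\chi=0$. For Theorem 2.4, take $k=q$ and use Lemma A.5. Put $\delta_k=\eta_k+T^{-s}$. In each case, Lemma A.4 gives, with probability at least $1-\alpha$,
$$\epsilon(u):=\max_\nu|\hat S_\nu(u)-S_\nu(u)|\le C^*(u-u_0)^2+C_\alpha\delta_k\quad\text{for all }u.$$
Here $C_\alpha$ may depend on $M$, but $C^*$ does not.

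If $\hat S_\nu=S_\nu$, then (2.4) equals $u_0$. For $H\ge5$, the $A_\nu$ are bounded and $A_2-A_1\ge8$. Thus $S_2-S_1\ge4/K$. There is consequently a constant $C'$, independent of $M$, such that
$$|\Psi(u)-u_0|\le C'\epsilon(u)\quad\text{whenever}\quad\epsilon(u)\le1/K.$$
Now fix $M$ so that $\bar u\le1$, $C^*\bar u^2\le1/(2K)$ and $C'C^*\bar u\le1/2$.

If $C_\alpha\delta_k\le1/(2K)$, then
$$|\Psi(u)-u_0|\le\tfrac12|u-u_0|+C'C_\alpha\delta_k\quad\text{for all }u\in[0,\bar u].$$
Iterating gives $|\hat u-u_0|\le(NL)^{-1}+2C'C_\alpha\delta_k$. If instead $C_\alpha\delta_k>1/(2K)$, then $|\hat u-u_0|\le1\le2KC_\alpha\delta_k$. Since $(NL)^{-1}\le\delta_k$ and $T\le2MH$, the theorems follow. ∎

**Proof of Lemma A.6.** Let $E_0$ denote expectation when $y_1,\dots,y_N$ are independent $N(0,I)$ vectors. Put $R=1/(10\sqrt N\epsilon)\ge2$. For complex $|w|\le R$, define
$$\ell_{wB}=\det(I+wB)^{-N/2}\exp\Big\{\tfrac12\sum_jy_j^\top\big[I-(I+wB)^{-1}\big]y_j\Big\}.$$
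This function is analytic in $w$, and it is the likelihood ratio at $w=1$.

Let $\lambda_l$ be the eigenvalues of $B$, so that $|w\lambda_l|\le1/10$. For $a\in\{4,-2\}$, Gaussian integration gives
$$E_0|\ell_{wB}|^a=\prod_l|1+w\lambda_l|^{-aN/2}\Big(1-a\operatorname{Re}\frac{w\lambda_l}{1+w\lambda_l}\Big)^{-N/2}.$$
The first-order terms in the logarithm cancel. Therefore
$$E_0|\ell_{wB}|^a\le\exp(CN|w|^2\|B\|^2)\le C. \tag{A.14}$$

Let $F(w)=\int\ell_{wB}\,d(\mu-\tilde\mu)$. The coefficient of $w^l$ in $\ell_{wB}$ is a polynomial of degree $l$ in $B$. By moment matching, $F(w)/w^p$ is analytic. Cauchy's formula bounds $|F(1)|$ by $2R^{-p}$ times the average of $|F|$ on the circle $|w|=R$. With Minkowski's inequality and (A.14), this gives
$$(E_0|F(1)|^4)^{1/4}\le CR^{-p}.$$
Let $\bar\ell=\int\ell_B\,d\mu$. Jensen's inequality and (A.14) give $E_0\bar\ell^{-2}\le C$. The quantity to be bounded is $E_0[F(1)^2/\bar\ell]$, which is at most $CR^{-2p}$ by the Cauchy–Schwarz inequality. ∎

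**Proof of Theorem 2.2.** We may assume that $\theta<\tilde\theta$. Both $\rho$ and $\tilde\rho$ lie in $[1/2,1]$. Since $\delta=\eta_q+T^{-s}$, it suffices to treat two cases:

1. $T^2(\tilde\theta-\theta)\le2c_\alpha\eta_q$;
2. $T^2(\tilde\theta-\theta)\le T^{-s}$, with $s\le2$.

In both cases, set $z_{ij0}=0$ and use one global factor with independent standard normal loadings. Let $D_\rho$ be the $T\times T$ matrix with ones on the diagonal and $-\rho$ immediately below it.

*Case 1.* We first choose the global factor. Take i.i.d. $N(0,\rho)$ errors. With no factors, the precision matrix of a unit's levels is
$$\rho^{-1}D_\rho^\top D_\rho=D_1^\top D_1+\theta I+(1-\rho)\iota\iota^\top,$$
where $\iota$ is the last coordinate vector. By the Sherman–Morrison formula,
$$(D_1^\top D_1+\theta I)^{-1}-\rho(D_\rho^\top D_\rho)^{-1}$$
is positive semidefinite of rank at most one. One global factor can supply this difference. The vector of growth rates then has covariance
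$$\Sigma_\theta=(I+\theta J^\top J)^{-1},\qquad J=D_1^{-1}.$$
Make the same construction for $\tilde\theta$. Since $\operatorname{tr}J^\top J\le T^2$,
$$\Gamma:=\Sigma_\theta-\Sigma_{\tilde\theta}\succeq0,\qquad\operatorname{tr}\Gamma\le T^2(\tilde\theta-\theta),\qquad\Sigma_{\tilde\theta}\succeq(1+2\bar c^2)^{-1}I. \tag{A.15}$$

We next use the specific factors to conceal $\Gamma$. For $q\ge1$, there are positive numbers $a_l,\tilde a_l$, depending only on $q$, such that
$$\sum_{l=1}^q\tilde a_l^{\,r}=\sum_{l=1}^qa_l^r+\mathbb I(r=1),\qquad r\in[q]. \tag{A.16}$$
Indeed, the map to the first $q$ power sums has a nonsingular Jacobian at $(1,\dots,q)$. We can therefore increase the first sum slightly while holding the others fixed, and then rescale both vectors. For $q=0$, all sums over $l$ below are empty.

Gauss–Hermite quadrature gives a distribution on $q+1$ points with the first $2q+1$ moments of $N(0,1)$. Let $h$ be $\Gamma^{1/2}$ times a vector whose coordinates, in an eigenbasis of $\Gamma$, are independent with this distribution. Then $\|h\|^2\le C\operatorname{tr}\Gamma$.

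Independently for each industry, draw $q$ copies $h_1,\dots,h_q$ of $h$. Under $\beta$, take the specific factors to be $\sqrt{a_l}\,D_\rho Jh_l$. Under $\tilde\beta$, take them to be $\sqrt{\tilde a_l}\,D_{\tilde\rho}Jh_l$. Draw all specific loadings independently from $N(0,1)$.

Given the $h_l$, the $N$ growth vectors of an industry are independent and centred normal. Their covariance is $\Sigma_{\tilde\theta}+B$ under $\beta$ and $\Sigma_{\tilde\theta}+\tilde B$ under $\tilde\beta$, where
$$B=\Gamma+\sum_la_lh_lh_l^\top,\qquad\tilde B=\sum_l\tilde a_lh_lh_l^\top.$$

These two random matrices have the same moments through degree $q$. Such moments involve the $h_l$ only through degree $2q$, so we may compute them with $h_l\sim N(0,\Gamma)$. For symmetric $X$, the $r$-th cumulant of $\operatorname{tr}(BX)$ is then
$$2^{r-1}(r-1)!\,\operatorname{tr}\{(\Gamma X)^r\}\Big\{\sum_la_l^r+\mathbb I(r=1)\Big\}.$$
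By (A.16), it equals the $r$-th cumulant of $\operatorname{tr}(\tilde BX)$ for $r\le q$. Powers of linear forms span the polynomials, which proves the claim.

Multiply the growth vectors by $\Sigma_{\tilde\theta}^{-1/2}$. By (A.15), Lemma A.6 applies with $\epsilon=Cc_\alpha\eta_q$ when $c_\alpha$ is small. The industries are independent and $L(N\eta_q^2)^p=1$. The chi-square divergence between the two joint mixtures is therefore at most
$$\exp\{CL(N\epsilon^2)^p\}-1\le\exp(Cc_\alpha^{2p})-1.$$
For small $c_\alpha$, their total variation distance is at most $\alpha/2$.

It remains to check Assumption 1.4. Outside an event of probability at most $CLe^{-cN}$, all $\Phi_{ia}$ lie between $I/2$ and $3I/2$ (Vershynin, 2018, Theorem 4.6.1). This probability is at most $\alpha/4$ if $\log(2L)\le c_\alpha N$ and $c_\alpha$ is small. Each prior thus gives mass at least $1-\alpha/4$ to its class. This proves the theorem in Case 1.

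*Case 2.* We construct two models with identical distributions and no specific factors. Define
$$W(h)=\frac{\sinh\{\kappa(T-|h|)\}}{2\sinh\kappa\,\cosh(\kappa T)}\,\mathbb I(|h|\le T).$$
Here and below, expressions at $\kappa=0$ are defined by continuity. The function $W$ is even, and it is convex and nonincreasing on $h\ge0$. By Pólya's criterion it is an autocovariance function. Moreover, $0\le W\le T/2$, and
$$(2+\theta)W(h)-W(h+1)-W(h-1)=\mathbb I(h=0),\qquad|h|<T. \tag{A.17}$$

Let $e_t$ be the autoregression with root $\rho$, $e_0=0$ and i.i.d. $N(0,\rho)$ errors. For $0\le t,t'\le T$,
$$E[e_te_{t'}]=\frac{\rho^{|t-t'|}-\rho^{t+t'}}{2\sinh\kappa}=W(t-t')+\rho^tb_{t'}+b_t\rho^{t'}, \tag{A.18}$$
where
$$b_t=\frac{\{1-\tanh(\kappa T)\}\rho^{-t}-\rho^t}{4\sinh\kappa}.$$
Apply the filter $e_t-\tilde\rho e_{t-1}$ in both indices of (A.18). By (A.17), the term $W(t-t')$ becomes $\psi(t-t')$, where
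$$\psi(h)=\tilde\rho\,\{\mathbb I(h=0)+(\tilde\theta-\theta)W(h)\}.$$
The remaining terms have the form $xy^\top+yx^\top$. This equals $f_2f_2^\top-f_1f_1^\top$, with $f_2=(x+y)/\sqrt2$ and $f_1=(x-y)/\sqrt2$. Hence
$$\operatorname{Var}(D_{\tilde\rho}e)+f_1f_1^\top=\{\psi(t-t')\}_{t,t'\in[T]}+f_2f_2^\top. \tag{A.19}$$

In the first model, take the coefficient $\beta$, i.i.d. $N(0,\rho)$ errors, and the global factor $D_\rho D_{\tilde\rho}^{-1}f_1$. In the second, take the coefficient $\tilde\beta$, stationary Gaussian errors with autocovariance $\psi$, and the global factor $f_2$. By (A.19), the two models generate the same distribution. Finally,
$$\sum_h(1+|h|^s)|\psi(h)|\le1+2(\tilde\theta-\theta)T^{2+s}\le3,\qquad\sum_h\psi(h)\ge\tfrac12.$$
Both models therefore satisfy Assumptions 1 and 2. ∎

**Proof of Corollary 2.1.** Reject $\beta=0$ when $T^2\hat\theta>C_\alpha\delta$, with the constant of Theorem 2.1. Since $\kappa^2\le\theta\le2\kappa^2$, part 1 follows from Theorems 2.1 and 2.2 after adjusting the constants.

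The derivative of $\theta$ with respect to $\kappa^2$ is $\sinh(\kappa)/\kappa\ge1$. Thus $|\hat\kappa^2-\kappa^2|\le|\hat\theta-\theta|$, and
$$|\hat\kappa-|\kappa||\le|\hat\theta-\theta|^{1/2}\wedge\frac{|\hat\theta-\theta|}{|\kappa|}.$$
This gives the upper bound in part 2.

The same derivative is at most 2 on the parameter range. For $c\le1$, the condition $|\kappa-\tilde\kappa|\le c\mathcal R(\kappa)$ therefore implies $T^2|\theta-\tilde\theta|\le4c\delta$. Theorem 2.2 completes the proof. ∎

**Proof of Proposition 2.1.** Put $h_t=\rho^{-t}-\rho^t$. In the divergent model, the cumulated errors have covariance
$$\frac{\sigma^2\rho^2}{1-\rho^2}\big(\rho^{-t-t'}-\rho^{-|t-t'|}\big)=\frac{\sigma^2\rho^2}{1-\rho^2}\big(\rho^{|t-t'|}-\rho^{t+t'}\big)+\frac{\sigma^2\rho^2}{1-\rho^2}\,h_th_{t'}.$$
The first term on the right is the covariance of an autoregression with root $\rho$, zero initial value and error variance $\rho^2\sigma^2$. The second is the covariance of $h_t\upsilon_{ij}$, where the $\upsilon_{ij}$ are independent $N(0,\sigma^2\rho^2/(1-\rho^2))$ variables. The initial value contributes
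$$\rho^{-t}z_{ij0}=\rho^tz_{ij0}+h_tz_{ij0}.$$
The two additional terms combine into $h_t(z_{ij0}+\upsilon_{ij})$. In the convergent model, this is generated by the single global factor
$$h_t-\rho h_{t-1}=(1-\rho^2)\rho^{-t},$$
with loadings $z_{ij0}+\upsilon_{ij}$.

Each original factor contributes a fixed path $x_t$ to the levels, with $x_0=0$. The factor $x_t-\rho x_{t-1}$ generates the same path in the convergent model, with the same loadings and in the same layer. ∎
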